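\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\hs}{\hat{\mathbf s}}
\newcommand{\step}[1]{\stackrel{#1}{\rightarrow}}

\title{Direct Replies in Iterative Plurality:\\ Convergence Time and the Role of Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Plurality games in which $n$ voters take turns improving their votes over $m$ candidates, with arbitrary initial votes and initial scores. A reply is \emph{direct} if it goes to a candidate who thereby wins. For unweighted voters, Meir, Polukarov, Rosenschein and Jennings proved that direct replies converge within $m^2n^2$ steps under lexicographic tie-breaking, and that some path of direct replies converges under randomized tie-breaking. We strengthen both results and settle their conjecture on weighted voters.

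(a) With equal weights and lexicographic tie-breaking, every path of direct replies has at most $(3m-5)n+\binom{m-1}{2}$ steps. This is tight within a factor of $5$ for all $m,n\ge2$, and both leading constants are optimal. (b) With unit weights and randomized tie-breaking, expected-utility voters can reach an equilibrium from any state by fewer than $4mn$ direct \emph{best} replies. (c) Weighted Plurality with lexicographic tie-breaking is weakly acyclic for all weights and initial scores if and only if $n\le2$ or $m\le3$. In particular the conjecture is false: there is a game with three strategic voters and four candidates in which no path of better replies leads from the truthful state to an equilibrium.
\end{abstract}

\section{Introduction}

Whether selfish improvements lead players to an equilibrium is an old question in game theory, and a positive answer comes in several strengths. A game is acyclic if all improvement paths are finite \citep{MS96}. It is order-free acyclic if this holds for every order of play once the players follow a suitable rule for choosing among their improvements \citep{Kuk11}. It is weakly acyclic if an equilibrium is at least reachable from every state \citep{You93}.

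In \emph{iterative voting} the players are voters who watch the tally and revise their ballots one at a time. The basic convergence theorem for this model concerns Plurality and is due to \citet{MPRJ16}. If voters are unweighted, ties are broken lexicographically, and each mover votes for the candidate she wants to make the winner, then the process stops within $m^2n^2$ steps. The same paper shows that weak acyclicity survives randomized tie-breaking.

Three questions remain. How long can convergence really take? Under randomized tie-breaking, can voters reach an equilibrium quickly, and without ever playing a suboptimal reply? And what is left of the theorem when voters have different weights, as shareholders or party blocs do? This paper addresses all three.

\subsection{Related work}

\paragraph{Unweighted Plurality}
\citet{MPRJ10} introduced the model and proved that direct \emph{best} replies converge. \citet{RW12} reduced the bound for those replies to $O(mn)$. For arbitrary direct replies, the best stated bound we know of is $m^2n^2$ \citep[Theorem~5]{MPRJ16}.\footnote{Theorem and section numbers refer to the arXiv version of that paper.} Counting the steps in that proof voter by voter gives $O(m^2n)$. We show that the true order is $m(m+n)$, so the $O(mn)$ bound does not extend to all direct replies.

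Under randomized tie-breaking, \citet{Meir16} and \citet[Section~5.1]{MPRJ16} show that an equilibrium is reachable by direct replies. The argument gives no explicit bound on the length of the path, and reachability by best replies is marked as open in the summary of results in \citep{MPRJ16}.

\paragraph{Weighted Plurality}
\citet[Section~4.1]{MPRJ16} prove that direct replies converge when there are two weighted voters, and give a cycle for the weights $(1,2,3)$. They ask whether weighted Plurality is order-free acyclic when indirect replies are allowed, and expect that it is not. In their Section~5.2 they conjecture that some path of direct replies always reaches an equilibrium. We are not aware of an earlier solution to either problem.

\paragraph{Other rules and dynamics}
Convergence has also been studied for other voting rules \citep{LR16}, under uncertainty \citep{Meir15}, over multiple issues \citep{KMRX23}, and with simultaneous updates \citep{WBW26}. See \citet{Meir17} for a survey, and \citet{Mil26} for a recent treatment of weak acyclicity in general games.

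\subsection{Contribution and structure}

Section~\ref{sec:pre} defines the model. Section~\ref{sec:order} deals with lexicographic tie-breaking and an arbitrary order of play. For equal weights we determine the worst-case length of a path of direct replies up to a constant factor (Theorems~\ref{th:upper} and~\ref{th:lower}). We then show that for $n\ge3$ and $m\ge4$, \emph{every} other weight vector admits a cycle of direct replies under suitable initial scores (Theorem~\ref{th:equal}).

Section~\ref{sec:weak} deals with weak acyclicity. For unit weights and randomized tie-breaking we construct short paths of direct best replies, assuming two standard axioms on preferences over ties (Theorem~\ref{th:random}). For weighted voters and lexicographic tie-breaking we prove the conjecture for three candidates (Theorem~\ref{th:three}) and refute it for four or more, even if indirect replies are allowed (Theorem~\ref{th:counter}). The refutation also answers the question on order-free acyclicity.

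\section{Preliminaries}\label{sec:pre}

We follow the model and terminology of \citet{MPRJ16}.

\subsection{Voting rules and game forms}

Let $C$ be a set of $m\ge2$ candidates. Each of the $n$ strategic voters has a positive integer weight $w_i$ and casts a vote $a_i\in C$. The vector $\vec a$ is the \emph{state}. Fixed voters contribute a nonnegative integer \emph{initial score} $\hat s(c)$ to each candidate, so the score of $c$ is $s(c)=\hat s(c)+\sum_{i:a_i=c}w_i$.

The game form $f^{PL}_{\hs,\vec w}$ elects a candidate of highest score, breaking ties by a fixed priority order. Equivalently, it maximizes $\ddot s(c)=s(c)+\varepsilon_c$, where the numbers $\varepsilon_c\in[0,1)$ are distinct and increase with priority. In the game form $f^{PR}_{\hs}$ all weights are $1$, and the outcome is the set of candidates of highest score, from which the winner is drawn at random.

\subsection{Incentives}

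Voter $i$ has a strict ranking $\succ_i$ of $C$. In the \emph{truthful} state everyone votes for her first choice. A \emph{better reply} is a change of vote that strictly improves the outcome for the mover. It is a \emph{best reply} if no other vote gives her a strictly better outcome. It is a \emph{direct reply} if the new vote is for the new winner (or for one of the new winners). A state without better replies is a \emph{Nash equilibrium}.

Under $f^{PL}$, if some vote of $i$ makes $c$ win, then so does a vote for $c$. Hence a state without direct replies is an equilibrium.

\subsection{Iterative games}

A game is \emph{FDRP} if every path of direct replies is finite. It is \emph{restricted-FIP}, or order-free acyclic, if some rule for selecting the mover's better reply ensures convergence from every state and for every order of movers. It is \emph{weak-FIP}, or weakly acyclic, if from every state some path of better replies reaches an equilibrium. Requiring the replies to be direct gives \emph{restricted-FDRP} and \emph{weak-FDRP}. Requiring best replies in the weak notion gives \emph{weak-FBRP}. A game form has a property if it has it for all preferences.

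Under $f^{PL}$, a direct reply is of \emph{type~2} if the mover leaves the current winner, and of \emph{type~1} otherwise. If a type~1 step leaves $a$ while $x$ is the winner, we say that it \emph{abandons} $a$ and \emph{overtakes} $x$. In examples, the mover is written above the arrow and the winner in curly brackets.

\section{Order-Free Acyclicity}\label{sec:order}

Ties are broken lexicographically throughout this section.

\subsection{Unweighted voters}

\begin{theorem}\label{th:upper}
If all weights are equal, then for any initial scores, preferences and initial state, every path of direct replies in $f^{PL}_{\hs,\vec w}$ has length at most
$$U(m,n)=(3m-5)n+\binom{m-1}{2}.$$
\end{theorem}

The proof starts from two known ideas: the set of potential winners only shrinks \citep{RW12}, and an abandoned candidate never wins again \citep{MPRJ16}. The further ingredient is that type~1 steps spread votes almost evenly over the remaining candidates. A candidate who drops out early therefore releases few additional voters, while the voters released late have few places to go.

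\begin{proof}
Divide all scores by the common weight, so that each vote counts $1$. Fix a finite path. In a state with winner $x$, let $\beta(x)=\ddot s(x)-1$ and $\beta(c)=\ddot s(c)$ for $c\ne x$. Let $\theta=\max_c\beta(c)$, and call $c$ \emph{live} if $\beta(c)>\theta-1$. The winner is always live.

A type~2 step does not change $\beta$. A type~1 step that abandons $a$ and overtakes $x$ adds $1$ to $\beta(x)$, subtracts $1$ from $\beta(a)$, and changes no other entry. It raises $\theta$ to $\ddot s(x)$. Afterwards $x$ is still live, and $a$ is not, since $\ddot s(a)<\ddot s(x)$ held before the step. Thus the set of live candidates never grows.

Split the steps of each voter into \emph{runs}, starting a new run at each of her type~1 steps. A type~2 step moves her vote up her ranking. So the steps before her first type~1 step number at most $m-1$.

Let $a$ be a candidate who is abandoned at some point, and let $k_a$ be the number of live candidates in the first state in which $a$ is not live. Consider a run whose first step abandons $a$ and overtakes $x$. The votes cast in this run are distinct, and the voter prefers all of them to $x$. All of them, and $x$ as well, are live just after the first step. Hence the run has at most $k_a-1$ steps. In particular $k_a\ge2$.

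Next we count these runs. Let $n_a$ be the initial number of strategic voters on $a$, and let $g_a$ be the number of type~1 steps that overtake $a$. The number of strategic voters on $a$, less one if $a$ is the winner, differs from $\beta(a)$ by a constant. It starts at most at $n_a$, and it is nonnegative at the end, when $a$ is not live. So $a$ is abandoned at most $n_a+g_a$ times. We claim that
\begin{equation}\label{eq:even}
g_a(k_a-1)\le n+k_a-1 .
\end{equation}
Assume $g_a\geq 1$, and consider the last state in which $a$ is live. Let $L$ be its set of live candidates, so $|L|\ge k_a$. Let $g(c)$ be the number of times $c$ has been overtaken so far. A candidate is live just after being overtaken, so $g(a)=g_a$. No member of $L$ has been abandoned, so $g(c)=\beta(c)-\beta^0(c)$ on $L$, where the superscript refers to the initial state. The members of $L$ are live in both states. Their $\beta$ values therefore differ by less than $1$, and so do their $\beta^0$ values. Since $g$ is integral, $g(c)\ge g_a-1$ on $L$. As $L$ contains the current winner,
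$$k_a(g_a-1)\le\sum_{c\in L}\bigl(\beta(c)-\beta^0(c)\bigr)\le\sum_{c\in L}\bigl(\ddot s(c)-\ddot s^0(c)\bigr)\le n,$$
which implies \eqref{eq:even}.

Finally, list the abandoned candidates in the order in which they cease to be live. The $r$-th has $2\le k_a\le m-r$, so there are at most $m-2$ of them. The length of the path is at most
$$n(m-1)+\sum_a(n_a+g_a)(k_a-1)\le n(m-1)+n(m-2)+\sum_{r=1}^{m-2}(n+m-r-1)=U(m,n).\qedhere$$
\end{proof}

Let $T(m,n)$ be the maximal length of a path of direct replies with unit weights, over all initial scores, preferences and initial states. We next show that $T(m,n)=\Theta(m(m+n))$ for $m,n\ge 2$, and that neither constant in the estimate $3mn+m^2/2$ can be lowered.

\begin{theorem}\label{th:lower}
$T(m,n)\ge U(m,n)/5$ for all $m,n\ge2$. Moreover, $T(m,n)/U(m,n)\to1$ when $n\to\infty$ and $m/n\to\infty$, and also when $m\to\infty$ and $n/m\to\infty$.
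\end{theorem}

\begin{proof}
$T$ is monotone in both arguments, since by adjusting the initial scores we can add voters who are never scheduled and candidates who never win. We say that a voter \emph{climbs} a set of candidates if she votes for them in consecutive steps, in increasing order of her preference. We use three constructions.

\emph{Construction 1.} Fix two candidates $x,y$. Let $\lceil n/2\rceil$ voters rank $y$ first and $x$ last, and start at $x$. The others rank $x$ first and $y$ last, and start at $y$. Choose $\hs$ so that $x$ starts with score $H+1$ and every other candidate with score $H$. The two groups take turns, beginning with the first. In each turn a voter who has not yet moved leaves the winner and climbs her whole ranking. Every step makes her new vote the only candidate with score $H+1$, so it is a direct reply. Thus $T(m,n)\ge n(m-1)$.

\emph{Construction 2.} Let $2\le q\le\min(m,n)$. The candidates $c_1,\dots,c_m$ have initial score $0$ and increasing priority. The \emph{class} of $c_j$ is $j \bmod q$. There is one voter of each class $r$. She ranks the candidates of class $r$ at the top, smaller indices first, and those of class $r-1$ at the bottom.

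Suppose that the votes are $c_{j-q+1},\dots,c_j$, each cast by the voter of its class. Initially $j=q$. The winner is $c_j$. If $j<m$, the voter on $c_{j-q+1}$ climbs $\{c_l: l>j,\ l\not\equiv j \pmod q\}$. These are direct replies, there are at least $(1-1/q)(m-j)$ of them, and the last is to $c_{j+1}$. Repeating this gives
$$T(m,n)\ge\Bigl(1-\frac1q\Bigr)\binom{m-q+1}{2}.$$
Taking $q=2$ and using Construction~1, we get $U\le 3T+2T$. Taking $q=n$ gives the first limit.

\emph{Construction 3.} Let $q\ge4$ be even, $m=pq+2$ and $n=qu$. The candidates, in increasing priority, are $x,y,c_1,\dots,c_{pq}$, with classes as before. There are $u$ voters of each class $r$. Among the candidates $c_j$, they rank class $r$ at the top and class $r-1$ at the bottom. Voters of odd classes rank $y$ first and $x$ last, and the others rank $x$ first and $y$ last. We begin with the $n(m-1)$ steps of Construction~1. After them all voters are on $x$ or $y$, and the scores are as they were at the start.

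Let $B_k=\{c_1,\dots,c_{kq}\}$. Suppose that:
\begin{itemize}
\item all members of $B_k$ have the same score $H$, and no candidate has more, except that $x$ may have $H+1$;
\item the winner is $x$ or belongs to class $0$;
\item at least $k$ voters of each class vote outside $B_k$.
\end{itemize}
A \emph{$k$-sweep} proceeds as follows. For $j=1,\dots,kq$, a voter of class $j$ who votes outside $B_k$ climbs the $(q-2)k$ members of $B_k$ whose class is neither $j$ nor $j-1$. She then moves to $c_j$.

Each candidate $c_l$ that she visits wins. If $l<j$ it has score $H+2$. Otherwise it has score $H+1$, and priority over $x,c_1,\dots,c_{j-1}$. Her first step is an improvement, because the previous winner is of class $j-1$, or else $j=1$ and it is her last choice $x$. So a $k$-sweep consists of at least $q(q-2)k^2$ direct replies. After it the winner is $c_{kq}$, and the first two conditions hold for every $k'\le k$, with $H+1$ in place of $H$.

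For $k=p,p-1,\dots,1$, perform $k$-sweeps until each member of $B_k$ has $\lfloor u/k\rfloor$ strategic voters. Before each of these sweeps, at most $k(\lfloor u/k\rfloor-1)\le u-k$ voters of each class vote in $B_k$, so the third condition holds too. Exactly $\lfloor u/k\rfloor$ sweeps have index at least $k$. Hence
$$T(m,n)-n(m-1)\ge q(q-2)\sum_{k=1}^p(2k-1)\Bigl\lfloor\frac uk\Bigr\rfloor\ge q(q-2)\bigl(2up-u(1+\ln p)-p^2\bigr).$$
For general $m,n$ take $q=2\lfloor\sqrt m/2\rfloor$, $p=\lfloor(m-2)/q\rfloor$ and $u=\lfloor n/q\rfloor$, and use monotonicity. If $m\to\infty$ and $n/m\to\infty$, then $p,q\to\infty$ and $p/u\to0$, so $T(m,n)\ge(3-o(1))mn$.
\end{proof}

\subsection{Weighted voters}

Apart from small $n$ or $m$, the assumption of equal weights in Theorem~\ref{th:upper} cannot be relaxed at all. The cycle below adapts the one that \citet{MPRJ16} give for the weights $(1,2,3)$.

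\begin{theorem}\label{th:equal}
Let $n\ge3$ and $m\ge4$. The following are equivalent: (i) all weights are equal; (ii) $f^{PL}_{\hs,\vec w}$ is FDRP for every $\hs$; (iii) $f^{PL}_{\hs,\vec w}$ is restricted-FDRP for every $\hs$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:upper} shows that (i) implies (ii), which clearly implies (iii). Suppose that (i) fails. Let voter~1 be a heaviest voter and voter~3 a lightest one, so $w_3<w_1$ and $w_3\le w_2$. Voters other than $1,2,3$ vote for $a$ and are never scheduled.

Take candidates $a,b,c,d$ in decreasing priority, and a large $H$. Choose $\hs$ so that, without voters $1,2,3$, the candidates $a,c$ have score $H-w_1$, the candidates $b,d$ have score $H-w_2$, and all others have score $0$. Let
$$c\succ_1a\succ_1b\succ_1d,\qquad b\succ_2d\succ_2a\succ_2c,\qquad a\succ_3d\succ_3c\succ_3b,$$
with all other candidates ranked lower. The following is a cycle of direct replies:
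\begin{align*}
(c,d,d)\{d\}&\step2(c,b,d)\{b\}\step1(a,b,d)\{a\}\step2(a,d,d)\{d\}\\
&\step3(a,d,a)\{a\}\step1(c,d,a)\{c\}\step3(c,d,d)\{d\}.
\end{align*}
At each step, the new vote is the only candidate other than her current vote that the mover prefers to the winner. It is thus her only direct reply, and (iii) fails.
\end{proof}

Cycles also occur with three candidates.

\begin{proposition}\label{ex:three}
For $m=3$ and $n=5$ there is a game form $f^{PL}_{\hs,\vec w}$ that is not restricted-FDRP.
\end{proposition}

\begin{proof}[Example~\ref{ex:three}]
Let $a,b,c$ have decreasing priority, $\hs=(2,3,0)$ and $\vec w=(8,5,2,1,1)$. The five rankings, from best to worst, are $cab$, $abc$, $cba$, $bac$ and $bca$. From the state $(c,b,c,b,b)$ we get the following cycle, in which we list scores:
\begin{align*}
(2,10,10)\{b\}&\step1(10,10,2)\{a\}\step3(10,12,0)\{b\}\step2(15,7,0)\{a\}\step1(7,7,8)\{c\}\\
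&\step4(8,6,8)\{a\}\step5(8,5,9)\{c\}\step2(3,10,9)\{b\}\step1(11,10,1)\{a\}\\
&\step4(10,11,1)\{b\}\step2(15,6,1)\{a\}\step1(7,6,9)\{c\}\step2(2,11,9)\{b\}\\
&\step3(2,9,11)\{c\}\step5(2,10,10)\{b\}.
\end{align*}
Every voter alternates between her first two choices, so each step is the mover's only direct reply.
\end{proof}

\section{Weak Acyclicity}\label{sec:weak}

\subsection{Plurality with random tie-breaking}

Outcomes are now sets of candidates. We assume that $\succ_i$ extends to a strict partial order on nonempty sets that satisfies two of the axioms used by \citet{MPRJ16}:
\begin{description}
\item[G:] if $W\neq\emptyset$ and $a\succ_i b$ for all $b\in W$, then $\{a\}\succ_i W\cup\{a\}\succ_i W$;
\item[R:] if $a\succ_i b$ and $a,b\notin W$, then $W\cup\{a\}\succ_i W\cup\{b\}$.
\end{description}
Both hold when sets are compared by expected utility under a uniform lottery, for any utilities consistent with the ranking.

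\begin{theorem}\label{th:random}
Consider $f^{PR}_{\hs}$ with unit weights and preferences that satisfy G and R. From every state, some path of fewer than $4mn$ direct best replies reaches a Nash equilibrium. In particular, $f^{PR}_{\hs}$ is weak-FBRP.
\end{theorem}

As in \citep[Section~5.1]{MPRJ16}, we measure progress by the number of voters who are truthful with respect to the candidates that still matter. We show that best replies suffice to increase this number.

We first single out the replies to be used. Remove the vote of $i$, and let $\mu$ be the highest remaining score. Let $P$ and $P'$ be the sets of candidates whose remaining scores are $\mu$ and $\mu-1$, respectively.

\begin{lemma}\label{lem:best}
If $i$ has a better reply, then she has a direct best reply of one of two kinds: a \emph{sole step}, to her favorite member of $P$; or a \emph{tie step}, to a member of $P'$ that is her favorite in $P\cup P'$.
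\end{lemma}

\begin{proof}
Let $p$ and $q$ be her favorites in $P$ and in $P\cup P'$. A vote for $c$ yields $\{c\}$ if $c\in P$, yields $P\cup\{c\}$ if $c\in P'$, and yields $P$ otherwise. By G, each of these outcomes is equal to or worse than $\{p\}$, except possibly $P\cup\{c\}$ with $c\succ_i p$. In that case $q\in P'$, and by R the outcome is equal to or worse than $P\cup\{q\}$. An attainable outcome that is maximal among the improving ones is therefore $\{p\}$, or $P\cup\{q\}$ with $q\in P'$. By transitivity it is maximal among all attainable outcomes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
All steps will be best replies as in Lemma~\ref{lem:best}. Call a state \emph{tied} if it has several winners and \emph{decisive} otherwise. Sole steps lead to decisive states and tie steps lead to tied states.

Let $\theta$ be the highest score in a tied state, and the highest score minus one in a decisive state. In this proof a candidate is \emph{live} if its score is at least $\theta-1$. For every mover $\mu\ge\theta$, so all members of $P\cup P'$ are live. After her step $\theta=\mu$, and the live set is exactly $P\cup P'$. Hence the live set never grows.

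Call a voter \emph{sincere} if she prefers no live candidate to her own vote. She remains sincere as long as she does not move, and a tie step makes its mover sincere. We need three further facts.

\begin{enumerate}
\item[(1)] \emph{In a tied state, every insincere voter has a better reply.} Let $W$ be the set of winners and let $c\ne a_i$ be her favorite live candidate. If $c\in W$, voting for $c$ yields $\{c\}$, which is better by G. Otherwise it yields $(W\setminus\{a_i\})\cup\{c\}$. This is better by R if $a_i\in W$, and by G if not.

\item[(2)] \emph{In a decisive state, a step by a supporter of the winner $x$ goes to a live candidate that she prefers to $x$.} Indeed, for her $x\in P$. In particular, a sincere supporter of $x$ has no better reply.

\item[(3)] \emph{In a decisive state, a step by any other voter is a tie step. If the state was created by a sole step of $j$, then this tie step makes $j$ sincere.} For the mover $P=\{x\}$, so a sole step would not change the outcome. For her $\mu=\theta+1$, so the new live set is contained in $D=\{c:s(c)\ge\theta\}$. But $D$ is the set $P$ from which $j$ chose her favorite.
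\end{enumerate}

The scheduler selects an insincere voter with a better reply if there is one, and otherwise any voter with a better reply. Cut the path into \emph{rounds} after every tie step. All rounds after the first start in tied states. Consider such a round.

Suppose that it starts with some voter insincere. By (1), its first mover is insincere. By (2) and (3), so is every later mover who makes a sole step. Thus no voter loses her sincerity. If the round is completed, its tie step is made by the first mover, by a supporter of the winner, or by another voter. In the first two cases the mover was insincere and becomes sincere. In the third case the preceding mover becomes sincere, by (3). So the number of sincere voters increases.

Suppose instead that it starts with everyone sincere. If its first step is a tie step, all remain sincere. If it is a sole step of $j$, then $j$ has just played a best reply, and by (2) no other supporter of the winner can move. So the next step, if there is one, is a tie step, after which everyone is sincere by (3). In either case each mover is sincere when she moves. Since she moves to a live candidate, her vote goes down her ranking.

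The first round, if completed, ends with at least one sincere voter. So every round after the $n$-th starts with everyone sincere, and these rounds contain at most $n(m-1)$ steps in total.

In the first $n$ rounds, every step that is neither first nor last in its round moves a vote up, by (2) and (3). Give each vote a rank between $0$ (worst) and $m-1$ (best). The remaining steps number at most $2n$, and each lowers the sum of the ranks by at most $m-1$. So there are at most $3n(m-1)$ upward steps. The whole path has at most $4n(m-1)+2n<4mn$ steps, and it can stop only at an equilibrium.
\end{proof}

\subsection{Weighted Plurality}

We return to lexicographic tie-breaking. \citet[Section~5.2]{MPRJ16} conjectured that $f^{PL}_{\hs,\vec w}$ is always weak-FDRP. This is true for three candidates, despite the cycle in Example~\ref{ex:three}.

\begin{theorem}\label{th:three}
If $m\le3$, then $f^{PL}_{\hs,\vec w}$ is weak-FDRP for all $n$, $\vec w$ and $\hs$.
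\end{theorem}

\begin{proof}
In this proof ``reply'' means direct reply, and ``score'' means $\ddot s$. For $m=2$ each voter moves at most once. For $m=3$ we use induction on $n$, the case $n=1$ being trivial.

If the claim fails, then the graph of replies has a strongly connected component $\mathcal S$ with no outgoing edges and no equilibrium. Take a state of $\mathcal S$ and a voter $i$, and treat her vote as fixed. By induction the others can reach a state in which none of them has a reply. This state is in $\mathcal S$, so $i$ has a reply there. Thus every voter moves within $\mathcal S$. A reply never goes to the mover's last choice, so by strong connectivity each voter uses exactly her first two choices in $\mathcal S$.

Let $h$ be a heaviest voter, and name the candidates so that $a\succ_h x\succ_h y$. As above, there is a state $\vec b^0\in\mathcal S$ in which $h$ votes for $a$ and \emph{only $h$ has a reply}. This reply is to $x$, and the winner in $\vec b^0$ is $y$. The scores $A,X,Y$ of $a,x,y$ in $\vec b^0$ satisfy $A,X<Y<X+w_h$.

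Let $h$ move to $x$, and then run the following \emph{race}. As long as $h$ has no reply to $a$ and some voter has a reply to $x$ or $y$, a heaviest such voter plays it. The winner alternates between $x$ and $y$, and each mover goes to the one she prefers. So each voter moves at most once in the race, and $h$ does not move.

Let $G$ be the total weight that has left $a$ during the race so far. The score of $a$ is $A-w_h-G$. The scores of $x$ and $y$ sum to $X+w_h+Y+G>2Y+G$. Hence throughout the race
\begin{equation}\label{eq:race}
\text{the score of the winner exceeds } Y+G/2 .
\end{equation}
One additional vote brings $a$ to at most $A<Y$, so only a supporter of the winner can have a reply to $a$. From now on $G$ denotes the value at the end of the race.

\medskip\noindent\emph{Case 1: at the end of the race, $h$ has no reply to $a$.}
The state is not an equilibrium, so some supporter $i$ of the winner has a reply to $a$. If the winner were $x$, then $h$ would have this reply too, since $w_h\ge w_i$. So the winner is $y$, we have $a\succ_i y$, and $\ddot s(a)+w_i>\ddot s(y)-w_i$. Therefore
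$$A-G+w_i\ge\ddot s(a)+2w_i>\ddot s(y)>Y.$$
If $i$ voted for $a$ in $\vec b^0$, then $w_i\le G$, and we get $A>Y$. Otherwise $A+w_i>Y$ shows that $i$ had a reply in $\vec b^0$. Both are contradictions.

\medskip\noindent\emph{Case 2: at the end of the race, $h$ has a reply to $a$.}
Then $x$ wins, and $y$ has score less than $A-G<Y$. So the race is not empty. By \eqref{eq:race}, its last mover $j$ went from $y$ to $x$, and hence $x\succ_j y\succ_j a$.

Let $h$ return to $a$, and then let $j$ return to $y$. The resulting state $\vec b^1$ is the state just before $j$'s move in the race, except that $h$ votes for $a$. Its scores $A_1,X_1,Y_1$ satisfy
\begin{equation}\label{eq:b1}
A_1=A-G,\qquad Y_1>Y+G/2,\qquad Y_1>X_1+w_h .
\end{equation}
So $y$ wins in $\vec b^1$, the return of $j$ is a reply, and $\vec b^1\in\mathcal S$. Since $a$ won just before $j$ returned,
\begin{equation}\label{eq:b2}
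A_1>X_1+w_j,\qquad A_1>Y_1-w_j .
\end{equation}
It follows that
\begin{equation}\label{eq:wj}
w_j>Y_1-A_1>3G/2 .
\end{equation}
Also $X+Y\le X_1+Y_1<2A_1\le2A$, and so $X<A$.

Some voter $i$ has a reply in $\vec b^1$. We rule out each possibility.

\begin{enumerate}
\item[2.1] \emph{The reply is to $x$.} By \eqref{eq:b1}, $i$ votes for $y$. She needs $X_1+w_i>A_1$, so $w_i>w_j$ by \eqref{eq:b2}. Then $i$ could have moved to $x$ when $j$ did, contrary to the choice of $j$.

\item[2.2] \emph{The reply is to $a$, and $i$ did not vote for $a$ in $\vec b^0$.} She uses only two candidates, so her vote is the same in $\vec b^0$ and $\vec b^1$. Since $A\ge A_1$, $Y<Y_1$ and $X<A$, she had a reply to $a$ in $\vec b^0$, a contradiction.

\item[2.3] \emph{The reply is to $a$, and $i$ left $a$ during the race.} Then $w_i\le G$ and $A_1+w_i\le A<Y_1$. So $i$ supports the winner of $\vec b^1$, which means that she moved from $a$ to $y$ in the race.

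Suppose that her move came immediately before that of $j$. Her reply in $\vec b^1$ then produces the state just before her move in the race, except that $h$ votes for $a$. Since $a$ wins there, $h$ had a reply to $a$ at that point, and the race would have stopped.

So her move was followed by a move of some $k\ne j$ to $x$, and then by a move of some $e$ to $y$. After $i$'s move, $y$ led $x$ by less than $w_i\le G$. By \eqref{eq:wj}, voter $j$ then had a reply to $x$, so $w_k\ge w_j>3G/2$. Thus $k$ is too heavy to have come from $a$, and she came from $y$. After her move $x$ led $y$ by more than $2w_k-w_i>2G$. To reverse this lead, $e$ needs $w_e>G\ge w_i$. But then $e$ could have moved to $y$ when $i$ did, contrary to the choice of $i$.
\end{enumerate}
Both cases are impossible, so $\mathcal S$ does not exist.
\end{proof}

With one more candidate the conjecture fails, and neither indirect replies nor a truthful start can save it.

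\begin{theorem}\label{th:counter}
For every $m\ge4$ there are a game form $f^{PL}_{\hs,\vec w}$ with three strategic voters and a preference profile such that no path of better replies leads from the truthful state to a Nash equilibrium. In particular, weighted Plurality is neither weak-FIP nor restricted-FIP.
\end{theorem}

\begin{proof}
Let $K=m-2\ge2$. The candidates, in decreasing priority, are $c_0,c_1,\dots,c_K,z$. Set $\hat s(c_k)=k$ and $\hat s(z)=0$. The voters are
$$\begin{array}{ll}
w_1=2K, & z\succ_1c_0\succ_1c_1\succ_1\dots\succ_1c_K;\\
w_2=2K-1, & c_0\succ_2c_1\succ_2\dots\succ_2c_K\succ_2z;\\
w_3=K-1, & z\succ_3c_K\succ_3\dots\succ_3c_1\succ_3c_0.
\end{array}$$
We use two observations.
\begin{enumerate}
\item[(W1)] \emph{The winner is $a_1$ or $a_2$.} Any other candidate has score at most $2K-1<w_1$.
\item[(W2)] \emph{If $a_1\ne z$ has score at least $3K-1$ and $a_2\ne a_3$, then $a_1$ wins.} Indeed, if $a_2\ne a_1$ then $a_2$ has score at most $3K-1$. Equality requires $a_2=c_K$, which loses the tie.
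\end{enumerate}
In particular, $c_k$ wins whenever voter~1 and at least one other voter vote for it.

\medskip\noindent\emph{Every equilibrium has the form $(c_k,c_k,c_k)$.}
Suppose first that $z$, the last choice of voter~2, wins. If $a_1\ne z$, voter~2 gains by joining voter~1. If $a_1=z$, she gains by voting for $c_K$, which then has score at least $3K-1$, against at most $3K-1$ for $z$.

Now suppose that $c_k$ wins and that the state is not unanimous. By (W1) there are three cases.
\begin{itemize}
\item $a_2=c_k\ne a_3$. Without voter~1, $c_k$ has score $k+2K-1$. If $k\ge1$, voter~1 gains by voting for $c_{k-1}$, which gets at least this score and has priority. If $k=0$, she gains by voting for $z$.

\item $a_2=a_3=c_k\ne a_1$. If $a_1=c_j$, then joining voter~1 is a gain for voter~2 when $j<k$, and for voter~3 when $j>k$. If $a_1=z$ and $k<K$, voter~3 gains by voting for $z$, as $3K-1>k+2K-1$. If $a_1=z$ and $k=K$, voter~2 gains by voting for $c_{K-1}$, as $3K-2\ge2K$.

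\item $a_1=c_k\ne a_2$. If $a_2=z$, or $a_2=c_j$ with $j<k$, voter~1 gains by joining voter~2. Otherwise $a_2=c_j$ with $j>k$. Since $j+3K-2>k+2K$, candidate $c_j$ wins if voter~3 supports it. So she does not support it now, and gains by doing so.
\end{itemize}

\noindent\emph{No such state is reachable.}
Let $\mathcal Z$ be the set of states in which
\begin{enumerate}
\item[(i)] $a_1\ne c_K$, and
\item[(ii)] if $a_2=a_3\ne z$, then $a_1$ is not the winner.
\end{enumerate}
The truthful state $(z,c_0,z)$ is in $\mathcal Z$, and by (ii) no equilibrium is. It remains to show that no better reply leaves $\mathcal Z$.

Suppose that a better reply from a state of $\mathcal Z$ violates (i). Voter~1 has moved to her last choice $c_K$, so the new winner must be $a_2\ne c_K$. Its score is at least $3K$, which forces $a_3=a_2$. Before the step, every candidate other than $a_2$ then had score at most $(K-1)+2K<3K$. So $a_2$ was already the winner, a contradiction.

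Suppose that it violates (ii), and leads to a state $(p,c_k,c_k)$ in which $p$ wins. If $p\ne c_k$, then $\hat s(p)\ge k+K-2\ge k$. So $p$ has lower priority than $c_k$ and needs a strictly higher score. We conclude that
$$p=c_k,\quad\text{or}\quad p=c_j\ \text{ with }\ j\ge k+K-1 .$$
If the mover was voter~1, then by (ii) and (W1) the previous winner was $c_k$, and she does not prefer $p$ to $c_k$. If the mover was voter~2 or~3, then these two voted differently before the step. At that time, either $p=c_k$ had the support of voter~1 and another voter, or $p=c_j$ had score at least $j+2K\ge3K-1$. By (W1) and (W2), $p$ was already the winner. In every case the step is not an improvement.
\end{proof}

The smallest instance has $\vec w=(4,3,1)$ and $\hs=(0,1,2,0)$. It does have equilibria, such as $(c_2,c_2,c_2)$, but voters who start truthfully cannot reach them. As $m$ grows, the ratio between the largest and smallest weights tends to $2$.

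Fixed voters cannot in general be removed from a counterexample to weak acyclicity, since making them strategic may open new paths \citep[Remark~4.1]{MPRJ16}. Here they can, and ties play no essential role either.

\begin{corollary}\label{cor:all}
(a) $f^{PL}_{\hs,\vec w}$ is weak-FIP for all $\vec w$ and $\hs$ if and only if $n\le2$ or $m\le3$. The same holds for weak-FDRP.

(b) For every $m\ge4$ there is a weighted Plurality game without fixed voters in which no equilibrium is reachable from the truthful state by better replies, whatever the tie-breaking rule.
\end{corollary}

\begin{proof}
In the game of Theorem~\ref{th:counter}, multiply all weights and initial scores by $3m$. Then add $3(m-1),3(m-2),\dots,0$ to the initial scores, in decreasing order of priority. The winner of each state is unchanged, and any two scores now differ by at least $3$ in every state. This remains so if we add a common constant to all initial scores.

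Now turn any number of fixed votes into strategic voters of weight $1$, each of whom ranks her candidate first. While these voters are all truthful, a move by one of them changes each score difference by at most $2$, and so cannot affect the outcome. They therefore never move, and no equilibrium is reachable. No tie occurs in a reachable state or after a deviation from one.

Converting all fixed votes gives (b). Converting $n-3$ of them gives the negative part of (a). The positive part is trivial for $n=1$, and is Theorem~\ref{th:three} for $m\le3$. For $n=2$, the game form $f^{PL}_{\hs,\vec w}$ is FDRP for all $\hs$ and $\vec w$ by \citep[Section~4.1]{MPRJ16}.
\end{proof}

\section{Conclusions and Future Work}

Table~\ref{tab} compares our results with those of \citet{MPRJ16}. For unweighted voters, convergence is considerably faster than the known bound suggested. For weighted voters, a chair who controls both the order of play and the choice of improvements can always bring a three-candidate vote to rest, but may be unable to do so with four candidates.

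\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l}
Setting & \citet{MPRJ16} & This paper\\\hline
Equal weights, lex. & at most $m^2n^2$ direct replies & $\Theta(m(m+n))$ in the worst case ($m,n\ge2$)\\
Unit weights, random & weak-FDRP & a path of fewer than $4mn$ direct best replies\\
Weighted, lex., FDRP & fails for weights $(1,2,3)$ & fails for all unequal weights ($n\ge3$, $m\ge4$)\\
Weighted, lex., restricted-FIP & open & fails ($n\ge3$, $m\ge4$, suitable weights)\\
Weighted, lex., weak-FDRP & conjectured & holds for all weights iff $n\le2$ or $m\le3$
\end{tabular}
\caption{\label{tab}Positive results hold for all initial scores, and negative results for suitable ones. The second row assumes Axioms G and R.}
\end{table}

\paragraph{Future directions}
We leave three questions open.
\begin{enumerate}
\item Our counterexamples to weak acyclicity use at least three distinct weights, and the largest is more than twice the smallest. Is Plurality weakly acyclic when there are only two distinct weights, or when all weights are within a factor of two?
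\item The proof of Theorem~\ref{th:three} gives no polynomial bound on the length of the path. Is there always a short one?
\item What is the leading constant of $T(m,n)$ when $m$ and $n$ are of the same order?
\end{enumerate}

\end{document}
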